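# The Log-Squared Price of Memory in Age-Optimal Scheduling over Identical Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. recently proposed a closed-form Whittle-like index for minimizing the age of information (AoI) of $M$ devices, of which $K$ may transmit in each slot. The channels are positively correlated Gilbert–Elliott channels whose states are revealed only by transmitting. We ask how far this index is from the true optimum under the per-slot constraint. For identical channels with stationary success probability $p$ and memory $\lambda\in(0,1)$, with $K,p,\lambda$ fixed and $M\to\infty$, we prove that the minimum total AoI is
$$\frac{M(M+1)}{2Kp}+\frac{(K-1)M}{2K}+\frac{2K(1-p)}{p}\left(\frac{\ln M}{\ln(1/\lambda)}\right)^2+O\big((\ln M)^{3/2}\ln\ln M\big),$$
and that the Whittle-like index policy attains this expansion. The first two terms are the memoryless optimum up to $O(1)$. In the same setting, the myopic policy loses $M^{1+o(1)}$, and the relaxed lower bound is too small by $\Omega(M)$. With unequal memories, one of which approaches one as $M$ grows, the Whittle-like policy can be worse than round robin by a factor $\Omega(\sqrt M)$. A different closed-form index has a polylogarithmic additive gap when $K$ is fixed, the channels share $p$, and their memories are bounded away from one.

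## I. Introduction

Monitoring applications in the Internet of Things need recent information from many devices, but only a few devices can transmit at a time. The age of information (AoI) measures how stale the receiver's knowledge of a device is [2]. Over fading channels, a failed transmission creates a dilemma for an age-minimizing scheduler. The device that failed is among the most urgent, and it is also the least likely to succeed in the next slot.

Wang et al. [1] formulated this problem as a partially observable restless bandit. They computed Whittle's index numerically and derived a closed-form substitute, the *Whittle-like index*, from a rule that retransmits in every slot until success. In their simulations with identical channels, both index policies and a myopic policy lie close to a relaxed lower bound. No performance guarantee is proved for the Whittle-like index.

In this paper, we determine how good this index is when the network grows and the bandwidth stays fixed. Its derivation gives little reason to expect near-optimality, since immediate retransmission wastes a constant fraction of the bandwidth. However, the resulting index makes a device wait about $2\ln M/\ln(1/\lambda)$ slots after a failure, and we show that this is the right delay. Our contributions are as follows.

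- For identical channels and fixed $K,p,\lambda$, we prove a lower bound for all causal policies under the per-slot constraint. Memory adds at least an explicit multiple of $\ln^2M$ to a total AoI of order $M^2$ (Theorem 1).
- In the same setting, the Whittle-like policy matches this bound, including the constant. Its additive optimality gap is $O((\ln M)^{3/2}\ln\ln M)$ (Theorem 2), whereas that of the myopic policy is $M^{1+o(1)}$ (Theorem 3). The relaxed bound cannot certify a gap smaller than order $M$ (Proposition 2).
- With unequal memories, the Whittle-like policy can lose an unbounded factor to round robin. For a common $p$ and memories bounded away from one, we give another closed-form index with a polylogarithmic additive gap (Theorem 4).

Section II reviews earlier work and Section III describes the model. Section IV states the results, Section V proves them, and Section VI concludes.

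## II. Related Work

### A. Scheduling for AoI Minimization

Kadota et al. [3] proved that serving the oldest device is optimal for identical memoryless channels with one transmission per slot. They also gave multiplicative guarantees for asymmetric networks. Sun et al. [4] obtained optimality and additive near-optimality of oldest-first rules in multi-flow queues, and Jiang [5] studied round robin with hybrid ARQ. In our model, an attempt becomes more likely to succeed if it is postponed after a failure. The scheduler therefore has a reason to depart from the oldest-first order, and we compute the cost of doing so.

### B. Channels with Memory

Yao et al. [6] established threshold policies for a single energy-constrained link over a Gilbert–Elliott channel. Guan and Xu [7] calculated the effect of memory on AoI under fixed queueing disciplines. The multi-device model, the Whittle-like index and the myopic policy studied here are those of [1], which is the closest work. Deferring retransmissions on a bursty link is an old idea from throughput scheduling [8].

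### C. Restless Bandits

Whittle's index [9] is usually assessed against the relaxation that imposes the bandwidth constraint only on average. For AoI over memoryless channels with $K/M$ fixed, this gives asymptotic optimality under additional assumptions [10], [11]. For throughput over identical positively correlated channels, the myopic policy is optimal when one channel is sensed per slot [12], and it coincides with Whittle's policy [13]. We are not aware of an earlier expansion of the optimal AoI in the model of [1] that is finer than the relaxation gap. Our proofs do not use indexability.

## III. System Model

There are $M$ devices, and a set $A_t$ of at most $K$ of them is scheduled in slot $t\ge1$. The channels are independent two-state Markov chains. Channel $i$ stays GOOD with probability $\alpha_i$ and stays BAD with probability $\beta_i$. An attempt is a *delivery* if the channel is GOOD and a *failure* otherwise. The scheduler observes only these outcomes.

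The age $\delta_i(t)$ equals $t$ minus the slot of the last delivery of device $i$ before $t$. A causal, possibly randomized, policy has cost
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M\mathbb E\,\delta_i(t),$$
and $J^*$ is the infimum of $J$. A policy can fill unused capacity with attempts whose outcomes it ignores, and no age increases. We therefore assume $|A_t|=K$.

We fix the initial state by letting the last attempt of device $i$ be a delivery in slot $1-\lceil i/K\rceil$. Thus **at most $K$ devices ever share an age**. Call a device *old* if its age is at least $M/(2K)$. More than half of the devices are old in every slot. We write $\delta_{\max}$ for the largest age.

All channels have the same stationary GOOD probability $p=(1-\beta_i)/(2-\alpha_i-\beta_i)\in(0,1)$, and $q=1-p$. The *memory* $\lambda_i=\alpha_i+\beta_i-1$ satisfies $0\le\lambda_i\le\lambda$, where $\lambda\in(0,1)$. The channels are *identical* if $\lambda_i=\lambda$ for all $i$.

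Given the history, the channel states in slot $t$ are independent, and channel $i$ is GOOD with a probability $\theta_i(t)$ called its belief. Write $\theta_i=p(1-z_i)$. Then
$$z_i(t)=\begin{cases}\lambda_i^{\,l},&\text{if the last attempt of } i\text{ was a failure in slot }t-l,\\-(q/p)\lambda_i^{\delta_i(t)},&\text{if it was a delivery.}\end{cases}\tag{1}$$
In particular, $\theta_i\ge b:=p(1-\lambda)$.

An *index policy* schedules $K$ devices with the largest indices, breaking ties arbitrarily. The myopic policy uses the index $\delta\theta$. The Whittle-like index of [1], evaluated with the device's own channel parameters, is
$$W_L(\delta,\theta)=\frac{F_1(\delta+1,\mathcal T\theta)-F_1(\delta,\theta)}{F_2(\delta,\theta)-F_2(\delta+1,\mathcal T\theta)}.\tag{2}$$
Here $\mathcal T\theta=\alpha\theta+(1-\beta)(1-\theta)$ and, with $x=(1-\theta)/(1-\beta)$,
$$F_1=\frac{\delta(\delta+1)/2+x\big(\delta+1/(1-\beta)\big)}{\delta+x},\qquad F_2=\frac{1+x}{\delta+x}.$$

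Except in Theorem 4(a), the parameters $K,p,\lambda$ are fixed and $M$ is sufficiently large. The positive constants $c,C$, which may change from line to line, depend only on these parameters and on the constants in Definition 1. The same holds for the constants in $O(\cdot)$.

For a process $X_t$, let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EX_t$. For each $M$ and each policy, we take all these limits along one sequence of horizons that realizes $J$, chosen by diagonalization. The *frequency* of a type of event is $\langle X\rangle$, where $X_t$ counts its occurrences in slot $t$.

## IV. Optimal Age and Index Policies

Define
$$J_0=\frac{M(M+1)}{2Kp}+\frac{(K-1)M}{2K},\qquad L_M=\frac{\ln M}{\ln(1/\lambda)},\qquad e_M=(\ln M)^{3/2}\ln\ln M.$$

### A. Decomposition of the Cost

A policy loses by passing over older devices and by using channels whose beliefs differ from $p$. We measure these effects by
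$$\Lambda_t=p\sum_{i\in A_t}\sum_{j\notin A_t}(\delta_j-\delta_i)^++p\Big(1-\frac p2\Big)\sum_{i,j\in A_t}(\delta_j-\delta_i)^+,\qquad Z_t=\sum_{i\in A_t}|z_i|.$$

**Lemma 1.** *There is a function $\ell_t$ of the state and of $A_t$ such that every policy of finite cost satisfies $Kp(J-J_0)=\langle\ell\rangle$. Moreover:*

*(a) $\ell_t+1\ge c(\Lambda_t+M^2Z_t)$.*

*(b) If $\Lambda_t\le M$, then all scheduled devices are old and $\ell_t+1\ge\Lambda_t$.*

*(c) $|\ell_t-\Lambda_t|\le2M\delta_{\max}Z_t$.*

*Proof:* We compute the drift of a potential built from the pairwise minima of the ages. See Section V-A. ∎

**Proposition 1.** *If $\lambda_i=0$ for all $i$, then $J_0\le J^*\le J_0+O(1)$. If also $K=1$, then $J^*=J_0$.*

*Proof:* Here $\ell_t=\Lambda_t\ge0$. For $K=1$, serving the oldest device gives $\Lambda_t=0$, in agreement with [3]. The upper bound for general $K$ is proved in Section V-E. ∎

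### B. Lower Bound under the Strict Constraint

**Theorem 1.** *For identical channels,*
$$J^*\ge J_0+\frac{2Kq}{p}L_M^2-O(e_M).$$

*Proof:* By Lemma 1, a retry $l$ slots after a failure costs order $M^2\lambda^l$. A good policy must therefore almost always wait about $2L_M$ slots or longer. These waits disturb the order of the deliveries, and a permutation identity converts the disturbance into a lower bound on $\langle\ell\rangle$. See Section V-C. ∎

### C. Whittle-Like Index Policy

The following property describes how strongly an index penalizes a recent failure.

**Definition 1.** Let $r\in\{1,2\}$. An index $I$ has *order $r$* if there are constants $c_1\in(0,1)$, $C_1$ and $\delta_0$, independent of $M$, for which the following holds. Call device $j$ *rested* if $z_j\le c_1\delta_j^{-r}$. Whenever $j$ is rested, $\delta_j\ge\delta_0$ and $I_i\ge I_j$, we have
$$\delta_i\ge\delta_j\qquad\text{and}\qquad z_i\le C_1(\delta_i-\delta_j+1)\,\delta_j^{-r}.$$

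**Lemma 2.** *(a) For a channel with memory $\lambda\in[0,1)$, put $\gamma=1+q/b$, $m=\lambda/(1-\lambda)$ and $P(\delta)=\delta(\delta-1)/2+\gamma\delta$. Then*
$$W_L(\delta,\theta)=\frac{(1-z)\,[P(\delta)-m(1-\theta)/b]}{\gamma+z(\delta+m)},\tag{3}$$
*and the denominator is at least one in every state allowed by (1).*

*(b) For identical channels, $W_L$ has order 2.*

*(c) For arbitrary $\lambda_i\in[0,\lambda]$, the index $\delta-z\delta^r$ has order $r$. In particular, the myopic index $\delta\theta=p(\delta-z\delta)$ has order 1.*

*Proof:* See Section V-D. ∎

**Theorem 2.** *For identical channels, every index policy of order 2 satisfies $J\le J_0+(2Kq/p)L_M^2+O(e_M)$. Consequently, both $J^*$ and the cost of the Whittle-like policy equal*
$$J_0+\frac{2Kq}{p}L_M^2+O(e_M).$$

*Proof:* We show that such a policy makes first attempts in order of age and almost always retries after $(2+o(1))L_M$ slots. The permutation identity then gives its cost. See Sections V-E and V-F. ∎

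In particular, no policy can improve on the closed-form index by more than $O(e_M)$ in this setting. This includes the policy that uses the exact Whittle index.

### D. Myopic Policy and the Relaxed Problem

**Theorem 3.** *For identical channels, the myopic policy satisfies $J-J^*=M^{1+o(1)}$.*

*Proof:* This policy retries after about $L_M$ slots, which is half the required delay. See Section V-F. ∎

Let $J_{\rm rel}$ be the optimal cost when only the long-run mean number of attempts per slot must equal $K$. This is the lower bound used in [1].

**Proposition 2.** *For identical channels, $J^*-J_{\rm rel}\ge qM/(2Kp)-O(\ln^2M)$.*

*Proof:* Put $k=\lceil2L_M\rceil$. Let each device attempt at age $n\ge M/(2K)$ and then every $k$ slots until it succeeds. After each delivery, draw $n$ independently from two adjacent integers. By (1), the number $G$ of failures between deliveries has mean $q/p+O(M^{-2})$ and bounded variance. The time between deliveries is $X=n+kG$.

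By continuity, we can choose the law of $n$ so that $\mathbb EX=(M/K)(1+\mathbb EG)$, which meets the relaxed constraint. The renewal-reward theorem gives
$$J_{\rm rel}\le M\Big(\frac{\mathbb EX+1}{2}+\frac{\operatorname{Var}X}{2\mathbb EX}\Big)=\frac{M^2}{2Kp}+\frac M2+O(k^2)=J_0-\frac{qM}{2Kp}+O(k^2).$$
Theorem 1 completes the proof. ∎

### E. Unequal Channel Memories

For large ages and $z=0$, (3) is approximately $\delta^2/(2\gamma)$. The factor $1/\gamma$ comes from the assumption of immediate retransmission. It cancels when identical devices are compared, but otherwise it penalizes devices with long memory.

**Theorem 4.** *(a) Let $K=1$ and $p=1/2$. Let $M\ge400$ be even and let $\tau$ be an integer with $2\le\tau\le M$. Suppose half of the channels have memory $0$ and half have memory $1-1/\tau$. Then the Whittle-like policy has cost at least $M^2\sqrt\tau/76$, whereas round robin has cost at most $4M^2$.*

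*(b) For fixed $K,p,\lambda$ and arbitrary $\lambda_i\in[0,\lambda]$, the policy with index $\delta-(1-\theta/p)\delta^2$ satisfies $J-J^*=O\big((\ln M\,\ln\ln M)^2\big)$.*

*Proof:* See Section V-G for (a) and Section V-E for (b). ∎

Taking $\tau=M$ in (a) gives a ratio $\Omega(\sqrt M)$.

## V. Technical Proofs of Main Results

### A. Proof of Lemma 1

Let $S=\sum_i\delta_i$, $\nu=(K-1)p/2$ and
$$H=\sum_{i\le j}\min(\delta_i,\delta_j)+\nu S.$$
In one slot, each minimum is reset to zero if either of its devices delivers, and is then increased by one. Since $M(M+1)/2+\nu M=KpJ_0$, the conditional mean increment of $H$ is $KpJ_0-D(\theta)$, where
$$D(\theta)=\sum_{i\in A_t}\theta_i\Big(\sum_j\min(\delta_i,\delta_j)+\nu\delta_i\Big)-\sum_{\substack{i,j\in A_t\\i<j}}\theta_i\theta_j\min(\delta_i,\delta_j).$$

Set $\ell_t=KpS-D(\theta)$. The sum $S$ grows by at most $M$ per slot. For fixed $M$, finite cost therefore forces $\mathbb ES(T)=O(\sqrt T)$, and hence $\mathbb EH(T)=o(T)$. Summing the increments gives $Kp(J-J_0)=\langle\ell\rangle$.

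We have $\sum_j\min(\delta_i,\delta_j)=S-\sum_j(\delta_j-\delta_i)^+$ and $\delta_i+\delta_j-2\min(\delta_i,\delta_j)=|\delta_i-\delta_j|$. These identities give $KpS-D(p,\dots,p)=\Lambda_t$. By the mean value theorem,
$$\ell_t=\Lambda_t+p\sum_{i\in A_t}z_iD_i,\qquad\sum_{j\notin A_t}\min(\delta_i,\delta_j)\le D_i\le2M\delta_i,$$
where $D_i$ is a partial derivative of $D$ at an intermediate point. This proves (c).

Suppose all scheduled devices are old. Then $D_i\ge cM^2$. If $z_i<0$, both $|z_i|D_i$ and $M^2|z_i|$ are $o(1)$ by (1). Hence $\ell_t+1\ge\Lambda_t+cM^2Z_t$.

Suppose instead that some scheduled device is not old. At least $M/4$ devices have age at least $3M/(4K)$, so $\Lambda_t\ge cM^2>M$. Since $\delta\lambda^\delta$ is bounded, $\ell_t\ge\Lambda_t-CM\ge\Lambda_t/2$. Also $Z_t\le C$. The two cases together prove (a) and (b). ∎

### B. Two Auxiliary Lemmas

Let $k$ be an integer of order $\ln M$ and put $\varepsilon=k^{-1/2}\ln k$, so that $\varepsilon k^2=O(e_M)$. A quantity is *negligible* if it is $O(k^{-n})$ for every fixed $n$.

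Let $N(I)$ be the number of deliveries in an interval $I$ of slots. A slot $s$ is *regular* if $s>k^9$ and
$$\big|N(I)-Kp|I|\big|\le\varepsilon(|I|+k)\quad\text{for all intervals }I\subseteq[s-k^9,s+k^9].\tag{4}$$
The number of failures in such an interval then differs from $Kq|I|$ by at most the same amount.

**Lemma 3.** *If $\langle Z\rangle=O(M^{-1/2})$, irregular slots have negligible frequency.*

*Proof:* The difference $N(I)-Kp|I|$ is a sum of martingale differences bounded by $K$, plus a term of absolute value at most $\sum_{t\in I}Z_t$. By Azuma's inequality and $(|I|+k)^2\ge4k|I|$, the martingale part exceeds $\varepsilon(|I|+k)/2$ in absolute value with probability at most $2\exp(-\ln^2k/(2K^2))$. There are $O(k^{18})$ intervals in (4). By Markov's inequality, the slots $s$ with $\sum_{|t-s|\le k^9}Z_t>1$ have frequency $O(k^9\langle Z\rangle)$. ∎

The next identity is the classical expression of Spearman's statistic through weighted inversions; see [14].

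**Lemma 4.** *Let $\rho_1,\dots,\rho_h$ be a permutation of $1,\dots,h$, and let $w_n=\sum_{n'>n}(\rho_n-\rho_{n'})^+$. Then $2\sum_nw_n=\sum_n(n-\rho_n)^2$.*

*Proof:* Since $2x^+=|x|+x$, the left side equals
$$\sum_n n(2n-h-1)-\sum_n\rho_n(2n-h-1)=2\sum_n(n^2-n\rho_n)=\sum_n(n-\rho_n)^2.\qquad∎$$

### C. Proof of Theorem 1

It suffices to consider a policy with $J-J_0\le(2Kq/p)L_M^2$. Take
$$k=\left\lfloor\frac{2\ln M-4\ln\ln M}{\ln(1/\lambda)}\right\rfloor.$$
Lemma 1 gives
$$\langle\ell\rangle=O(k^2),\qquad\langle\Lambda\rangle=O(k^2),\qquad\langle Z\rangle=O(k^2/M^2).\tag{5}$$
Thus Lemma 3 applies. Call an attempt *early* if the previous attempt of the same device was a failure at most $k$ slots before. An early attempt has $z\ge\lambda^k\ge ck^4/M^2$, so early attempts have frequency $O(k^{-2})$.

For $i\in A_t$, we have $\sum_j(\delta_j-\delta_i)^+\le2\Lambda_t/p$. Since at most $K$ devices share an age,
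$$\#\{j:\delta_j\ge\delta_i\}\le C(1+\sqrt{\Lambda_t}).\tag{6}$$

Divide time into blocks of $k^4$ slots. In the first slot $t_0$ of a block, rank the devices from oldest to youngest, and let $\rho(i)\in\{1,\dots,M\}$ be the rank of device $i$. To an attempt of $i$ in slot $t$ of this block, attach the number
$$y=N([t_0,t))-\rho(i).$$
Put $Y=k^{3/2}$ and $f(y)=\min(|y|,Y)^2$.

For a function $\varphi$, let $\mathsf A[\varphi]$, $\mathsf D[\varphi]$ and $\mathsf F[\varphi]$ be the time averages of the sums of $\varphi(y)$ over attempts, deliveries and failures, respectively. The value $y$ is known before the outcome of the attempt. For $0\le\varphi\le Y^2$, (5) therefore gives
$$\mathsf D[\varphi]=p\mathsf A[\varphi]+o(1),\qquad\mathsf F[\varphi]=q\mathsf A[\varphi]+o(1).\tag{7}$$

*Step 1: Reordering is costly.* We show that
$$\mathsf D[f]\le2Kp\langle\ell\rangle+O(\varepsilon k^2).\tag{8}$$
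Call a block *good* if $\Lambda_t\le k^8$ throughout it and, for each delivery in it, the previous delivery of the same device took place in a regular slot. Each slot contains at most $K$ deliveries. By (5) and Lemma 3, the slots outside good blocks have frequency $O(k^4\cdot k^{-6})$. They contribute $O(k)$ to $\mathsf D[f]$.

In a good block only old devices are scheduled, so no device delivers twice. List the ranks of the delivering devices in order of delivery, in increasing order within each slot. Append the remaining ranks in increasing order and apply Lemma 4. The appended entries have $w_n=0$.

Suppose the $n$th delivery is made by $i$ in slot $t$. Then $|n-\rho(i)-y|\le K$, so
$$f(y)\le(n-\rho(i))^2+2KY.$$
The weight $w_n$ is the sum of $\rho(i)-\rho(j)$ over the devices $j$ of smaller rank that have no delivery in $[t_0,t]$. For these devices, $0\le\delta_j-\delta_i\le k^9$. Every device ranked between $j$ and $i$ made its last delivery before the block in $[t-\delta_j,t-\delta_i]$. Since $t-\delta_i$ is regular,
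$$\rho(i)-\rho(j)\le(Kp+\varepsilon)(\delta_j-\delta_i)+2\varepsilon k.$$

Let $V_t$ be the sum of $(\delta_j-\delta_i)^+$ over the pairs in which $i$ delivers in slot $t$ and $j$ does not. By (6), the weights of the deliveries in slot $t$ sum to at most
$$(Kp+\varepsilon)V_t+C\varepsilon k(1+\sqrt{\Lambda_t}).$$
Because $pq\le p(1-p/2)$, the conditional mean of $V_t$ given the history and $A_t$ is at most $\Lambda_t(1+CZ_t)$. Lemma 1(a), (b) and (5) then give $\langle V\mathbf 1\{\Lambda\le k^8\}\rangle\le\langle\ell\rangle+2$. Also $\langle\sqrt\Lambda\rangle=O(k)$. Summing over good blocks proves (8).

*Step 2: Reordering is unavoidable.* Put $\kappa=(Kp-2\varepsilon)k$ and
$$u(y)=\min\{(y+\kappa q/p)^+,Y\}^2.$$
For every real $y$,
$$(1+\varepsilon)pf(y)+qu(y+\kappa)-u(y)\ge\kappa^2q/p.\tag{9}$$
To verify this, consider three ranges.

- If $y<-\kappa/p$, both values of $u$ vanish and $pf(y)\ge\kappa^2/p$.
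- If $-\kappa/p\le y\le Y-\kappa/p$, the left side is at least $py^2+q(y+\kappa/p)^2-(y+\kappa q/p)^2=\kappa^2q/p$.
- If $y>Y-\kappa/p$, the left side is at least $p[(1+\varepsilon)(Y-\kappa/p)^2-Y^2]$. Since $\kappa/Y=o(\varepsilon)$, this is at least $p\varepsilon Y^2/2$, which exceeds $\kappa^2q/p$.

Call a failure in slot $t$ *matched* if $t$ is regular and the next attempt of that device is in the same block and is not early. By (4), that attempt has a value $y'\ge y+\kappa$. Hence $u(y')\ge u(y+\kappa)$.

Unmatched failures have frequency $O(k^{-2})$. We have already bounded irregular slots and early attempts, so consider failures that are the last attempt of their device in a block. Those with $\Lambda_t>k^4$ have frequency $O(k^{-2})$. Each of the others is made by an old device, which therefore has no delivery anywhere in the block. Apply (6) at the last attempt of the device with the largest rank among these. This shows that there are $O(k^2)$ such devices in a block of $k^4$ slots, as required.

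It follows that $\mathsf F[u(\cdot+\kappa)]\le\mathsf A[u]+O(k)$. Sum (9) over the $K$ attempts in each slot and use (7) to obtain
$$(1+\varepsilon)\mathsf D[f]\ge K\kappa^2q/p-O(k)=K^3pqk^2-O(\varepsilon k^2).$$
Together with (8), this gives
$$J-J_0=\frac{\langle\ell\rangle}{Kp}\ge\frac{Kq}{2p}k^2-O(\varepsilon k^2).$$
Since $k=2L_M-O(\ln\ln M)$, the theorem follows. ∎

### D. Proof of Lemma 2

(a) We have $1-\beta=b$ and $\mathcal T\theta=b+\lambda\theta$. Replacing $(\delta,\theta)$ by $(\delta+1,\mathcal T\theta)$ changes $x$ by $-z$ and the common denominator $\delta+x$ by $1-z$. It changes the numerator of $F_1$ by $(1-z)(\delta+\gamma)$. Thus (2) becomes
$$W_L=\frac{(1-z)\big[(\delta+x)(\delta+\gamma)-\delta(\delta+1)/2-x(\delta+1/b)\big]}{(1+x)(1-z)+(\delta+x)z}.$$
The identities $\gamma-1/b=-m$ and $1+x=\gamma+z(m+1)$ give (3).

For $z\ge0$, the denominator in (3) is at least $\gamma$. For $z=-(q/p)\lambda^\delta$, it equals
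$$1+\frac qp\Big[\lambda^\delta+(1-\lambda)\sum_{l=1}^{\delta}l\lambda^{l-1}\Big]\ge1.\tag{10}$$

(b) Use the equivalent index $I=\gamma W_L$. By (3), $|I-P(\delta)|\le C(1+|z|\delta^3)$, and $I\le P(\delta)/(1+z\delta/\gamma)$ when $z\ge0$. When $z<0$, the quantity $|z|\delta^3$ is bounded. Hence $I\le P(\delta)+C$ in all states.

For $c_1$ small and $\delta_0$ large, a rested device with $\delta_j\ge\delta_0$ has $I_j\ge P(\delta_j)-\delta_j/2$. If $\delta_i<\delta_j$, then $I_i\le P(\delta_j)-\delta_j+C<I_j$. If $\delta_i\ge\delta_j$, $z_i>0$ and $I_i\ge I_j$, then
$$\frac{z_i\delta_i}{\gamma}\le\frac{P(\delta_i)-P(\delta_j)+\delta_j/2}{P(\delta_j)-\delta_j/2}\le\frac{C\delta_i(\delta_i-\delta_j+1)}{\delta_j^2}.$$

(c) Take $c_1=1/3$, so that a rested device has $I_j\ge\delta_j-1/3$. If $\delta_i<\delta_j$ and $\delta_j$ is large, then
$$I_i\le\delta_i+(q/p)\delta_i^r\lambda^{\delta_i}<\delta_j-1/3.$$
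If $\delta_i\ge\delta_j$ and $I_i\ge I_j$, then $z_i\delta_i^r\le\delta_i-\delta_j+1/3$. ∎

### E. Coarse Bounds for Index Policies

In this subsection the policy has order $r$, and the memories $\lambda_i\in[0,\lambda]$ are arbitrary. A *cycle* of a device runs from the slot after one delivery through its next delivery. Let $G$ be the number of failures in a cycle. Given the history at the start of the cycle, $\Pr(G\ge g)\le(1-b)^g$.

By (1), a device of age $\delta$ that is not rested failed fewer than
$$k(\delta)=\frac{\ln(\delta^r/c_1)}{\ln(1/\lambda)}$$
slots ago. Put $C_2=8/b$.

**Lemma 5.** *For each fixed $n\ge0$,*
$$\sup_t\mathbb E\big[\delta_{\max}(t)^n\,\mathbf 1\{\delta_{\max}(t)>C_2M\}\big]=O(e^{-c\sqrt M}).$$

*Proof:* Fix a device $j$ and condition on one of its cycles starting in a given slot. Suppose that its age reaches $x\ge C_2M$ in this cycle and that $G\le x/(4k(x))$.

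Among the first $x-1$ slots of the cycle, at most $M$ precede slot 1 or have $j$ not old. At most $x/4$ have $j$ not rested. At least $x/2$ slots remain, and in each of them Definition 1 ensures that $j$, or another device at least as old, is scheduled.

Each such attempt succeeds with conditional probability at least $b$. Fewer than $M$ of them can succeed, because a device that delivers becomes younger than $j$. Since $bx/2\ge4M$, a Chernoff bound gives probability at most $e^{-cx}$. Therefore, uniformly in $t$,
$$\Pr(\delta_j(t)=x)\le e^{-cx}+(1-b)^{x/(4k(x))}\le Ce^{-c\sqrt x}.$$
Summing over $j$ and $x$ proves the lemma. ∎

Call slot $t$ *bounded* if $t>M^2$ and all ages are at most $C_2M$ throughout $[t-M^2,t+M^2]$. Every quantity attached below to a slot $t$, or to a delivery in it, is at most a polynomial in $M$ and $\delta_{\max}(t)$. By Lemma 5 and the Cauchy–Schwarz inequality, slots that are not bounded contribute $O(e^{-c\sqrt M})$ to its average. Our pathwise arguments involve only $O(M)$ neighboring slots, so in them we assume that all ages are at most $C_2M$.

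From now on,
$$k=\lceil k(C_2M)\rceil=rL_M+O(1).$$
Let $\Delta_t$ be one plus the difference between the largest age and the $K(k+1)$th largest age.

Fewer than $Kk$ devices are not rested. Hence one of the $K(k+1)$ oldest devices is rested and unscheduled, and this device is old. Comparing each scheduled device with it through Definition 1 gives the first of two facts.

**(F1)** Every scheduled device is old, and at most $K(k+2)$ devices are at least as old as it. Its age is within $\Delta_t$ of $\delta_{\max}$. Moreover,
$$\Lambda_t\le Ck\Delta_t,\qquad Z_t\le C\Delta_tM^{-r}.\tag{11}$$

The bound on $Z_t$ also uses the fact that negative values of $z_i$ are exponentially small for old devices. Next, a device older than a scheduled device is old, so it must be scheduled if it is rested. This gives the second fact.

**(F2)** If a device strictly younger than $j$ is scheduled in slot $t$, then $j$ has an attempt in $(t-k,t]$, and this attempt belongs to its current cycle.

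A cycle of $j$ therefore contains at most $k(G+1)$ slots in which a strictly younger device is scheduled. It also contains at most $k(G+1)$ slots in which $j$ has maximal age. Indeed, in such a slot either $j$ or a strictly younger device is scheduled.

**Lemma 6.** *For $x\ge0$,*
$$\langle\Delta\,\mathbf 1\{\Delta>xk\}\rangle\le Ck^2e^{-cx}+O(e^{-c\sqrt M}).$$

*Proof:* Consider the cycle of $j$ that follows a delivery in slot $s$. Let $t$ be a slot of this cycle in which $j$ has maximal age, and put $d=\Delta_t-1$.

Fewer than $K(k+1)$ deliveries in $(s,s+d)$ are still the latest delivery of their device at time $t$. Each of the others is followed, before $t$, by another delivery of the same device, which is then strictly younger than $j$. Hence $N((s,s+d))\le3Kk(G+1)$, and
$$\Delta_t\le\Delta^*:=1+\sup\{d\ge0:N((s,s+d))\le3Kk(G+1)\}.$$

Every slot contains a delivery with conditional probability at least $b$. Distinguishing whether $G+1>bx/(12K)$ and applying a Chernoff bound gives $\Pr(\Delta^*>xk)\le Ce^{-cx}$, conditionally on the start of the cycle.

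The cycle contributes at most $k(G+1)\Delta^*\mathbf 1\{\Delta^*>xk\}$. By the Cauchy–Schwarz inequality, this has mean at most $Ck^2e^{-cx}$. At most $K$ cycles start in each slot. ∎

Taking $x=\ln^2k$ shows that slots with $\Delta_t>k\ln^2k$ contribute negligibly to $\langle\Delta\rangle$ and $\langle\Lambda\rangle$. By (11) and Lemma 1(c),
$$\langle\Delta\rangle=O(k\ln^2k),\qquad\langle\Lambda\rangle=O(k^2\ln^2k),\qquad\langle Z\rangle=O(M^{-r}k\ln^2k),\tag{12}$$
$$Kp(J-J_0)\le\langle\Lambda\rangle+O(M^{2-r}k\ln^2k).\tag{13}$$

*Proof of Theorem 4(b):* The index has order 2 by Lemma 2(c). Combine (12) and (13) with the bound $J^*\ge J_0-1/(Kp)$ from Lemma 1(a). ∎

*End of the proof of Proposition 1:* If all $\lambda_i=0$, the index $\delta-z\delta^2$ equals $\delta$, and every device is always rested. Then (F1), (F2) and Lemma 6 hold with $k=1$ by the same proofs. Taking $x=0$ gives $\langle\ell\rangle=\langle\Lambda\rangle=O(1)$. ∎

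### F. Proofs of Theorems 2 and 3

Now let the channels be identical, and keep the notation of Section V-E. Call slot $t$ *typical* if it is bounded and regular, and $\Delta_{t'}\le k\ln^2k$ whenever $|t'-t|\le3k$. By (12) and Lemmas 3, 5 and 6, atypical slots have negligible frequency.

Put $k'=\lfloor(1-\varepsilon)k\rfloor$. Within $3k$ slots of a typical slot, an attempt made $l$ slots after a failure satisfies $\lambda^l\le CM^{-r}k\ln^2k$ by (11). Hence $l\ge k-O(\ln k)>k'$. After a delivery, a device is not scheduled until it is old. This gives a third fact.

**(F3)** Two attempts of the same device are more than $k'$ slots apart if the later one is within $3k$ slots of a typical slot.

**Lemma 7.** *Let $j$ be scheduled in a typical slot $t$.*

*(a) At most $Kqk+O(\varepsilon k)$ devices are at least as old as $j$. If this is the first attempt in the cycle of $j$, their number equals $Kqk+O(\varepsilon k)$.*

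*(b) If the attempt fails, the next attempt of $j$ is in slot $t+k+O(\varepsilon k)$.*

*Proof:* (a) By (F2), a device at least as old as $j$ has the same age, is scheduled in slot $t$, or failed in $(t-k,t)$. The upper bound follows from (4).

For the lower bound, consider the $Kqk+O(\varepsilon k)$ failures in $[t-k',t)$. By (F3), they belong to distinct devices, none of which has been scheduled since. If $j$ were strictly older than one of them, (F2) applied at that failure would give an earlier attempt in the current cycle of $j$. Thus, at a first attempt, all these devices are at least as old as $j$.

(b) The lower bound on the delay is (F3). Let $h=\lceil C_3\varepsilon k\rceil$ for a large constant $C_3$, and suppose that $j$ is not scheduled in $(t,t+k+h]$. During this interval, call a device *senior* while it is at least as old as $j$. A senior device was already at least as old as $j$ in slot $t$.

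The $Kk'$ attempts in $(t,t+k']$ belong to distinct devices by (F3). By (a), they are not all made by senior devices. By (F2), only senior devices are scheduled in $[t+k,t+k+h]$. There is therefore a last slot $t_1\in(t,t+k)$ in which a device strictly younger than $j$ is scheduled. All $Kh$ attempts in $(t_1,t_1+h]$ are made by senior devices, and these devices are distinct by (F3).

By (F2), each of them had an attempt in $(t_1-k,t_1]$. That attempt failed, since the device is still senior. By (F3), it lies in $(t_1-k,t_1+h-k']$. Counting the failures in this interval with (4) gives
$$Kh\le Kq(h+\varepsilon k+1)+2\varepsilon k.$$
Since $q<1$, this is false for large $C_3$. ∎

*Proof of Theorem 2:* Number all deliveries chronologically, beginning with the $M$ initial ones. Within a slot, order them by the numbers of the devices' previous deliveries. Each device holds the number of its latest delivery and *uses* that number at its next delivery. Let $\rho_n$ be the number used by delivery $M+n$.

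At any horizon, append the $M$ unused numbers in increasing order and apply Lemma 4. The appended entries have zero weights. Their squared displacements sum to at most $M(M+K\delta_{\max})^2$, whose mean is bounded uniformly in the horizon by Lemma 5. With sums taken over the deliveries in a slot, we obtain
$$2\Big\langle\sum w_n\Big\rangle=\Big\langle\sum(n-\rho_n)^2\Big\rangle.\tag{14}$$

*Step 1: The displacements.* The difference $n-\rho_n$ is the count of larger numbers already used minus the count of smaller numbers not yet used. By (F1) and (F2),
$$|n-\rho_n|\le Ck(G+1),$$
where $G$ refers to the cycle that this delivery ends. Cycles with $G>k$ thus contribute negligibly to (14), by the geometric tail of $G$. Cycles with $G\le k$ and an attempt in an atypical slot also contribute negligibly.

Consider any other cycle, with first attempt in slot $t_0$. By (F2), at most $K$ numbers larger than $\rho_n$ have been used before $t_0$. By Lemma 7(a), $Kqk+O(\varepsilon k)$ smaller numbers are unused at $t_0$. Hence
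$$N([1,t_0))=\rho_n-Kqk+O(\varepsilon k).$$
By Lemma 7(b) and (4), there are $Kpk+O(\varepsilon k)$ deliveries between consecutive attempts of the cycle. Therefore
$$n-\rho_n=Kk(pG-q)+O(\varepsilon k(G+1)).\tag{15}$$

Let $\phi_g$ be the frequency of attempts preceded by exactly $g$ failures in their cycle. Then $\phi_0=Kp+O(\langle Z\rangle)$ and $\phi_{g+1}=q\phi_g+O(\langle Z\rangle)$. Deliveries with $G=g$ consequently have frequency $Kp^2q^g+O(\langle Z\rangle)$, uniformly in $g$.

Sum the square of (15) over $g\le k$, and use (12) and $\sum_{g\ge0}pq^g(pg-q)^2=q$. Equation (14) gives
$$\Big\langle\sum w_n\Big\rangle\le\tfrac12K^3pqk^2+O(\varepsilon k^2).\tag{16}$$

*Step 2: From displacements to ages.* For $i\in A_t$, put $R_i=\sum_{j\notin A_t}(\delta_j-\delta_i)^+$. By (F1), $R_i\le Ck\Delta_t$ and
$$\Lambda_t=p\sum_{i\in A_t}R_i+O(\Delta_t).$$
Up to negligible errors, we may restrict the averages to slots with $\delta_{\max}\le C_2M$ and $\Delta_t\le k\ln^2k$. These conditions are known before the outcomes of the slot. Replacing $p$ by $\theta_i$ in these slots changes the average by $O(k^3\langle Z\rangle)$. Thus $\langle\Lambda\rangle$ equals the time average of the sum of $R_i$ over deliveries in these slots, up to $O(k\ln^2k)$. By Lemma 3, we may further assume that the previous delivery slot $t-\delta_i$ is regular.

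Let $M+n$ be the number of such a delivery, and let $j$ contribute a positive term to $R_i$. The number held by $j$ is smaller than $\rho_n$ by at least
$$N((t-\delta_j,t-\delta_i))\ge(Kp-\varepsilon)(\delta_j-\delta_i)-2\varepsilon k.$$
There are $O(k)$ such devices by (F1), so $(Kp-\varepsilon)R_i\le w_n+O(\varepsilon k^2)$. With (16), this yields
$$\langle\Lambda\rangle\le\tfrac12K^2qk^2+O(\varepsilon k^2).$$
For $r=2$, (13) now gives $J-J_0\le Kqk^2/(2p)+O(e_M)$, where $k=2L_M+O(1)$. Theorem 1 and Lemma 2(b) give the remaining assertions. ∎

*Proof of Theorem 3:* Here $r=1$, so (12) and (13) give $J-J_0\le M^{1+o(1)}$.

Failures in typical slots have frequency $Kq-o(1)$. By Lemma 7(b), each is followed by an attempt with $z\ge\lambda^{k+C\varepsilon k}=M^{-1-o(1)}$. Hence $\langle Z\rangle\ge M^{-1-o(1)}$, and Lemma 1(a) gives $J-J_0\ge M^{1-o(1)}$. Finally, $J^*-J_0=O(\ln^2M)$ by Theorem 2. ∎

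### G. Proof of Theorem 4(a)

Put $\lambda=1-1/\tau$. Under round robin, each device is scheduled every $M$ slots. By (1), each attempt succeeds with conditional probability at least $(1-\lambda^M)/2>1/4$. The long-run mean age of each device is therefore at most $M\sum_{g\ge0}(3/4)^g=4M$.

Now consider the Whittle-like policy. All ages are distinct, so some device with a memoryless channel has age at least $M/2$. By (3), its index is $\delta+\delta(\delta-1)/4\ge M^2/16$.

Take a device with memory $\lambda$ whose last attempt was a delivery. Here $q/b=\tau$ and $z=-\lambda^\delta$. Since $\tau(1-\lambda^l)\le l$, the numerator in (3) is
$$(1+\lambda^\delta)\Big[\frac{\delta(\delta+1)}2+\tau\sum_{l=1}^\delta(1-\lambda^l)\Big]\le4\delta^2.$$
Since $\lambda^{l-1}\ge1/e$ for $l\le\tau$, the denominator (10) is at least $\min(\delta,\tau)^2/(2e\tau)$. Thus
$$W_L\le22\max(\tau,\delta^2/\tau).$$

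Because $22\tau<M^2/16$, this device cannot be scheduled until $\delta\ge M\sqrt\tau/19$. Each of its cycles has at least that length, so its long-run average age is at least $M\sqrt\tau/38$. Summing over the $M/2$ such devices proves the claim. ∎

## VI. Conclusion

For identical positively correlated channels and fixed bandwidth, we have determined the optimal total AoI through the first growing term that depends on channel memory. This term is $(2Kq/p)(\ln M/\ln(1/\lambda))^2$. The Whittle-like index of [1] attains it, while the myopic policy retries too soon and loses $M^{1+o(1)}$. With unequal memories, the scale of the Whittle-like index can cause an unbounded multiplicative loss.

Apart from Theorem 4(a), our results are asymptotic in $M$, and their constants are not uniform as $\lambda\to1$. We have not treated unequal stationary success probabilities or a bandwidth that grows with $M$. We also leave open whether the exact Whittle index attains the expansion of Theorem 2.
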